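# Attainability and Optimality: The Price of K-Fold Splitting Beyond Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised denoising and cross-validation for unsupervised learning rely on turning one noisy observation into several independent noisy copies of the same signal. Under Gaussian noise, $K$ unbiased copies can be made by inflating the variance $K$ times. Exact methods in the literature cover few other additive noise laws, and the general price has been unknown. We determine it for every scalar noise law and every $K$. The least attainable noise level is given by an explicit expression in the cumulants, up to a universal constant and a factor of four in $K$. The lower bound holds for all randomized splitting rules, and the upper bound is attained with exactly independent copies. The Gaussian case turns out to be isolated: every other law inflates the variance by at least a constant times $K^2/\log^2K$, and additive Poisson noise attains this order. The inflation is $o(K^2)$ if and only if the moment generating function is entire and has no zeros.

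## 1 Introduction

Many learning procedures need independent views of a signal that was measured only once. *Noise2Noise* (Lehtinen et al., 2018) trains a denoiser to predict one view from another. Cross-validation of a clustering or a low-rank fit needs $K$ views of each data point (Neufeld et al., 2024). Reductions between statistical problems use the same operation under the name of cloning (Brennan et al., 2018).

Existing ways to create the views fall into three groups. *Recorruption* adds and subtracts multiples of an auxiliary noise, and is exact for Gaussian data (Pang et al., 2021; Rasines and Young, 2023). For other additive noise, Monroy et al. (2025) reduce the resulting bias by matching moments. *Data fission* (Leiner et al., 2025) applies more widely, but its parts are usually dependent. *Data thinning* (Neufeld et al., 2024; Dharamshi et al., 2025) gives $K$ independent folds when the observation is a sufficient statistic for them, which confines it to special families.

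Leiner et al. (2025) asked how a single non-Gaussian data point can be split, and a recent review still lists the restriction to special families as a limitation of thinning (Neufeld et al., 2026). We study the quantitative form of this question. **Given an arbitrary additive noise law, how accurate can $K$ independent unbiased copies be?**

Our approach comes from algorithmic fairness. Tang and Zhang (2022) asked when the conditional independence called Equalized Odds can hold exactly. They showed that linear predictors fail under non-Gaussian noise. They then treated the conditional density of a stochastic predictor as the unknown, which turns the requirement into linear equations and a positivity constraint. Splitting has the same form: each fold must be independent of the others given the signal. Once the law of the folds is fixed, this is a linear equation, and the task is to find when it has a positive solution.

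We make three contributions.

- For every noise law and every $K$, we bound the optimal noise level from both sides by the same expression in the cumulants, with universal constants (Theorems 1 and 2).
- We prove a sharp gap. Variance inflation is $K$ for Gaussian noise and at least of order $K^2/\log^2K$ for any other law (Theorem 3).
- We characterize the laws with inflation $O(K^2)$ and those with inflation $o(K^2)$ (Theorem 4).

## 2 Preliminaries

We first say which properties of a split are required, and then define its price.

### 2.1 Different Meanings of Splitting

One may ask that the folds be independent, that each be unbiased for the signal, or that together they reconstruct the observation. Data thinning imposes the first and third requirements. We impose the first and second, because they make the squared validation error an unbiased estimate of the risk, up to an additive constant (Section 6.1). Any thinning whose folds admit unbiased estimators yields a split in our sense, so our lower bounds apply to it.

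### 2.2 Unbiased K-Fold Splits

We observe $X=\theta+\varepsilon$, where $\theta\in\mathbb R$ is unknown. The noise has a known law $\mu$ with mean zero and variance $s^2\in(0,\infty)$. Throughout, $K\ge2$.

**Definition 1 (K-fold split).** A *$K$-fold split* is a Markov kernel from $X$ to $(Y_1,\dots,Y_K)\in\mathbb R^K$, not depending on $\theta$, such that for every $\theta$ the $Y_k$ are mutually independent and $\mathbb E_\theta Y_k=\theta$. Its *level* is $\sup_{\theta,k}(\operatorname{Var}_\theta Y_k)^{1/2}$. We write $\sigma_K(\mu)$ for the infimum of the levels, with $\inf\emptyset=\infty$.

Let $\kappa_m$ be the $m$-th cumulant of $\mu$. For $n\ge2$, define

$$
\Lambda_n(\mu):=\max_{2\le m\le n}\; n^{1-1/m}\left(\frac{|\kappa_m|}{m!}\right)^{1/m},
$$

with $\Lambda_n=\infty$ if $\mathbb E|\varepsilon|^n=\infty$. Equivalently, $\Lambda_n$ is the least $\lambda$ such that

$$
\frac{|\kappa_m|}{m!}\le n\left(\frac{\lambda}{n}\right)^m\qquad(2\le m\le n). \tag{1}
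$$

Both $\sigma_K$ and $\Lambda_n$ scale linearly with $\varepsilon$. Discarding a fold shows that $\sigma_K$ is nondecreasing in $K$. The main text states and interprets the results, and Appendix A contains the proofs.

## 3 Attainability of Independent Folds

We begin with the linear scheme in common use. We then give a condition that every split must satisfy, and a construction that matches it.

### 3.1 Failure of Linear Recorruption under Non-Gaussian Noise

Recorruption draws $Z$ independently of $X$ and outputs $Y_1=X+aZ$ and $Y_2=X-Z/a$. Both errors are linear forms in $(\varepsilon,Z)$ with nonzero coefficients. By the Darmois–Skitovich theorem, they can be independent only if $\varepsilon$ is Gaussian, whatever the law of $Z$. This classical obstruction is the counterpart of the linear non-Gaussian example of Tang and Zhang (2022).

### 3.2 Splitting with an Arbitrary Kernel

A general kernel may be nonlinear, and the error laws of its folds may vary with $k$ and $\theta$. The following bound allows all of this.

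**Theorem 1 (Necessary Noise Level for Independent Folds).** *For every $\mu$ and $K$,*

$$
\sigma_K(\mu)\ \ge\ \max\Big\{s\sqrt K,\ \tfrac1{28}\Lambda_K(\mu)\Big\}.
$$

*Moreover, $\sigma_K(\mu)<\infty$ implies $\mathbb E\varepsilon^{2K}<\infty$.*

The first term is the cost of removing pairwise correlations, and Gaussian thinning attains it. The second term accounts for dependence among three or more folds.

### 3.3 Splitting with Dependent Randomization

Consider $Y_k=X+W_k$, where $W\in\mathbb R^K$ is independent of $X$ and has joint density $h$. The errors are i.i.d. with density $g$ exactly when

$$
\int h(y_1-t,\dots,y_K-t)\,\mu(dt)=\prod_{k=1}^K g(y_k)\quad\text{a.e.} \tag{2}
$$

For fixed $g$, this equation is linear in $h$. It has a positive solution at essentially the level required by Theorem 1.

**Theorem 2 (Attainability at the Optimal Noise Level).** *There are a universal constant $C$ and a fixed symmetric density $g$ of unit variance with the following property. For every $\mu$, every $K$ and every finite $\tau\ge C\Lambda_{4K}(\mu)$, there is a random vector $W$, independent of $\varepsilon$, such that $\varepsilon+W_1,\dots,\varepsilon+W_K$ are i.i.d. with density $\tau^{-1}g(\cdot/\tau)$.*

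Together, the two theorems give our main result:

$$
\boxed{\ \tfrac1{28}\,\Lambda_K(\mu)\ \le\ \sigma_K(\mu)\ \le\ C\,\Lambda_{4K}(\mu).\ } \tag{3}
$$

No smoothness, symmetry or infinite divisibility is assumed. The noise may be discrete, and its characteristic function may vanish. Some change of index in the upper bound is unavoidable, since $\Lambda_K$ can be finite when $\mathbb E\varepsilon^{2K}=\infty$.

The difficult step is positivity. The solution of (2) is a signed series whose terms can exceed their sum by a factor exponential in $K$, so the triangle inequality does not give the optimal level. We control the sign through the location of complex zeros.

## 4 Optimality: Growth of the Price with the Number of Folds

We now use (3) to determine how slowly the price can grow, and when it is at most quadratic.

### 4.1 The Gap between Gaussian and Non-Gaussian Noise

Let $\Delta(\mu)$ be the infimum of the Kolmogorov distance from $\mu$ to a Gaussian law. It is positive unless $\mu$ is Gaussian.

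**Theorem 3 (Sharp Gap above the Gaussian Rate).** *There is a universal $c>0$ such that, for every $\mu$ and $K$,*

$$
\sigma_K(\mu)\ \ge\ c\,s\,\Delta(\mu)\,\frac{K}{\log K}.
$$

*If $\varepsilon+1$ is Poisson with mean one, then $\sigma_K(\mu)\asymp K/\log K$.*

Thus no fixed noise law has variance inflation of an order strictly between $K$ and $K^2/\log^2K$. Even a small departure from Gaussianity becomes expensive when enough folds are requested. The Poisson variable here is additive noise, which differs from the model $X\sim\mathrm{Poisson}(\theta)$ used in count splitting.

### 4.2 The Quadratic Regime

Let $R(\mu)\in[0,\infty]$ be the radius of the largest open disc around $0$ in $\mathbb C$ on which $\mathbb Ee^{z\varepsilon}$ converges absolutely and has no zero.

**Theorem 4 (Conditions for Quadratic and Subquadratic Inflation).** *With $C$ as in Theorem 2,*

$$
\frac{1}{28\,R(\mu)}\ \le\ \limsup_{K\to\infty}\frac{\sigma_K(\mu)}{K}\ \le\ \frac{4C}{R(\mu)}.
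$$

*Hence $\sigma_K^2=O(K^2)$ if and only if $\mathbb Ee^{t|\varepsilon|}<\infty$ for some $t>0$. Also, $\sigma_K^2=o(K^2)$ if and only if the moment generating function is entire and has no zeros.*

Light tails alone do not make splitting cheap. The moment generating function of bounded nondegenerate noise always has a zero, by Hadamard's factorization theorem, so such noise is never subquadratic.

## 5 Examples

The table evaluates the optimal variance in several cases. Appendix B gives the calculations.

| Noise | Order of $\sigma_K^2$ |
|---|---|
| Standard Gaussian | $K$ (exactly) |
| Centered Poisson(1) | $K^2/\log^2K$ |
| Uniform, Laplace or centered exponential, unit variance | $K^2$ |
| Mean of $N$ independent draws from a law in the previous row | $K/N+(K/N)^2$ |
| Density proportional to $\exp(-\lvert x\rvert^\alpha)$, fixed $0<\alpha<1$ | $K^{2/\alpha}$ |

The fourth row holds uniformly in $K$ and $N$. Suppose that only the mean of $N$ measurements was stored. For $K\le N$, it can be split into $K$ exactly independent folds, each as accurate, up to a constant, as a mean of $N/K$ raw measurements. For $K\gg N$, the Gaussian approximation understates the price by a factor of order $K/N$.

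## 6 Further Discussions

### 6.1 Consequences for Validation and Denoising

Let $X=\theta+\varepsilon\in\mathbb R^d$ have independent noise coordinates with known laws $\mu_i$. Apply Theorem 2 to each coordinate, with $\tau_i=C\Lambda_{4K}(\mu_i)<\infty$. For any learning rule $f$ with square-integrable output, independence and unbiasedness give

$$
\mathbb E\|f(Y_1,\dots,Y_{K-1})-Y_K\|^2=\mathbb E\|f(Y_1,\dots,Y_{K-1})-\theta\|^2+\sum_i\tau_i^2 .
$$

Processing the coordinates jointly cannot evade Theorem 1. If only $\theta_i$ varies, the other coordinates are merely auxiliary randomness.

When the fold errors are i.i.d. with variance $\sigma^2$, the averaged training folds have variance $\sigma^2/(K-1)$. For optimally split Gaussian noise this tends to $s^2$. For every other noise law it diverges, by Theorem 3.

### 6.2 Discussion on Previous Theoretical Results

The scalar location families in the catalogue of Dharamshi et al. (2025) have Gaussian, exponential or log-gamma noise, after taking logarithms of scale families. Equation (3) covers every noise law and includes a converse for all unbiased rules. The guarantees of Rasines and Young (2023) for non-Gaussian errors are asymptotic, and the moment conditions of Monroy et al. (2025) concern denoisers of low polynomial order. The Laplace rate has a known counterpart in differential privacy, through composition and the optimality of the Laplace mechanism (Fernandes et al., 2021).

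Several ingredients are borrowed. The linear formulation follows Tang and Zhang (2022), although we use none of their theorems. Signed kernels obtained by deconvolution appear in the approximate reductions of Lou et al. (2024). Lemma 1 is a Hunt–Stein averaging argument, and bounding cumulants through a zero-free region is standard (see Michelen and Sahasrabudhe, 2019). Theorem 3 uses the quantitative Marcinkiewicz theorem of Dinh et al. (2021). The form of $\Lambda_n$ resembles the moment estimate of Latała (1997) for i.i.d. sums.

### 6.3 What the Bounds Do Not Cover

The constant $C$ is large, and we do not give an efficient sampler for $W$ in general. The noise law must be known. The lower bound concerns unbiased folds with $\theta$ ranging over all of $\mathbb R$.

The price measures the accuracy of each fold, which differs from their joint information. For example, shifted exponential noise can be thinned so that the minimum of the folds recovers $X$, although each fold has variance $K^2s^2$.

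## 7 Conclusion

The first $O(K)$ cumulants determine the cost of making $K$ independent unbiased copies of one observation. Gaussian noise is the only law with linear variance inflation, and the next possible order is $K^2/\log^2K$. Sharp constants, efficient sampling and dependent high-dimensional noise remain open.

## Appendix A. Proof for Theorems

### A.1 Proof for Theorem 1

We first replace an arbitrary kernel by additive randomization with the same moment constraints.

**Lemma 1.** *Suppose a split of level at most $1$ exists. Then there is a vector $W$, independent of $\varepsilon\sim\mu$, such that the variables $\varepsilon_k:=\varepsilon+W_k$ satisfy*

$$
\mathbb E\prod_{k\in S}\varepsilon_k=0,\qquad \mathbb E\prod_{k\in S}\varepsilon_k^2\le1\qquad(\emptyset\ne S\subseteq\{1,\dots,K\}). \tag{4}
$$

**Proof.** Draw $\theta$ uniformly from $[-L,L]$, independently of $\varepsilon$. Run the split and put $W_k=Y_k-X$. Then $\varepsilon_k=Y_k-\theta$, so conditioning on $\theta$ gives (4).

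The law of $(\varepsilon,X)$ is within total variation distance $\eta_L=\mathbb E\min\{1,|\varepsilon|/(2L)\}$ of $\mu\otimes\mathrm{Unif}[-L,L]$. Since $W$ is generated from $X$ alone, the law of $(\varepsilon,W)$ is within $\eta_L$ of a product law.

These laws are tight by (4), and $\eta_L\to0$ as $L\to\infty$. Any subsequential weak limit is therefore a product law with first marginal $\mu$. The inequalities in (4) pass to the limit by Fatou's lemma. The equalities pass to the limit because the products are bounded in $L^2$, hence uniformly integrable. ∎

**Proof of Theorem 1.** By scaling, it suffices to assume a split of level at most $1$ and prove that $s^2\le1/K$, $\mathbb E\varepsilon^{2K}<\infty$ and $\Lambda_K\le28$. Take $W$ from Lemma 1.

*Step 1: second moments.* Independence and (4) give $\mathbb EW_k=0$ and $\mathbb EW_k^2\le1$. The average of the $\varepsilon_k$ has variance at most $1/K$. It equals $\varepsilon$ plus an independent variable, so $s^2\le1/K$.

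*Step 2: moments of $\varepsilon$.* The inequality $1+(a-b)^2\le2(1+a^2)(1+b^2)$ gives

$$
(1+\varepsilon^2)^K\prod_k(1+W_k^2)^{-1}\le2^K\prod_k(1+\varepsilon_k^2).
$$

By (4), the right side has expectation at most $4^K$. Jensen's inequality gives

$$
\mathbb E\prod_k(1+W_k^2)^{-1}\ge\exp\Big(-\sum_k\mathbb E\log(1+W_k^2)\Big)\ge2^{-K}.
$$

By independence, $\mathbb E\varepsilon^{2K}\le8^K$. Hence $\|\varepsilon^j\|_{L^2}\le3^j$ for $j\le K$.

*Step 3: an approximate reciprocal.* Expand $\prod_{k\in S}W_k=\prod_{k\in S}(\varepsilon_k-\varepsilon)$ and apply Cauchy–Schwarz to each term. This gives $\mathbb E|\prod_{k\in S}W_k|\le4^{|S|}$.

Let $b_j$ be the average of $\mathbb E\prod_{k\in S}W_k$ over sets $S$ of size $j$, with $b_0=1$. Define

$$
M(z)=\sum_{j=0}^K\mathbb E\varepsilon^j\frac{z^j}{j!},\qquad B(z)=\sum_{j=0}^Kb_j\frac{z^j}{j!}.
$$

Expand the equality in (4), use independence, and average over $|S|=j$. We obtain $\sum_i\binom ji b_i\,\mathbb E\varepsilon^{j-i}=0$ for $1\le j\le K$. So $MB-1$ has only terms of degree greater than $K$, and its $j$-th coefficient is at most $7^j/j!$ in modulus. For $|z|\le r:=K/28$,

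$$
|M(z)B(z)-1|\le\sum_{j>K}\frac{(K/4)^j}{j!}\le(e/4)^K<1.
$$

*Step 4: cumulants.* Thus $M$ has no zero in this disc. The branch of $\log M$ vanishing at $0$ is holomorphic there, and its real part is at most $3r$. Its $m$-th Taylor coefficient is $\kappa_m/m!$ for $m\le K$.

Carathéodory's inequality states that if $F(0)=0$ and $\operatorname{Re}F\le a$ on a disc of radius $r$, then the $m$-th coefficient of $F$ has modulus at most $2ar^{-m}$. Hence

$$
|\kappa_m|/m!\le6r\cdot r^{-m}\le K(28/K)^m .
$$

By (1), $\Lambda_K\le28$. ∎

### A.2 Proof for Theorem 2

We need three lemmas. For a power series $F(z)=\sum F_mz^m$, write $\|F\|_r=\sum|F_m|r^m$. This norm is submultiplicative.

**Lemma 2.** *Let $n\ge2$ be even and $\lambda=\Lambda_n<\infty$. Put $\psi(z)=\sum_{m=2}^n\kappa_mz^m/m!$, and let $M_n$ and $B_n$ be the Taylor polynomials of order $n$ of $e^{\psi}$ and $e^{-\psi}$. Then $M_n(z)=\sum_{m\le n}\mathbb E\varepsilon^mz^m/m!$, and:*

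1. *$\|M_n\|_r\le e^{n/2}$ and $\|B_n\|_r\le e^{n/2}$ for $r=n/(2\lambda)$;*
2. *$\mathbb E\varepsilon^n\le(4\lambda)^n$;*
3. *$|M_n(z)|$ and $|B_n(z)|$ exceed $(e/16)^n$ for $|z|\le n/(8\lambda)$.*

**Proof.** The formula for $M_n$ is the moment–cumulant relation. By (1), $\|\psi\|_r\le n\sum_{m\ge2}2^{-m}=n/2$. Hence $\|e^{\pm\psi}\|_r\le e^{n/2}$, which proves part 1. It also gives $\mathbb E\varepsilon^n\le n!\,e^{n/2}r^{-n}\le(4\lambda)^n$.

For $|z|\le r/4$, we have $|e^{\pm\psi(z)}|\ge e^{-n/2}$, and the Taylor remainder is at most $e^{n/2}4^{-n}$. Part 3 follows from $e^{-1/2}>\sqrt e/4+e/16$. ∎

The next lemma rests on a classical result.

**Composition theorem (Szegő, 1922).** *If $\sum_{m=0}^nu_mz^m$ has no zero in $|z|<r_1$ and $\sum_{m=0}^nv_mz^m$ has no zero in $|z|<r_2$, then $\sum_{m=0}^n\binom nm^{-1}u_mv_mz^m$ has no zero in $|z|<r_1r_2$.*

Leading coefficients may vanish in this form, which follows from the usual one by reversing the polynomials.

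**Lemma 3.** *If $\sum_{m=0}^n\beta_mz^m$ has no zero in $|z|<r_1$ and $\sum_{m=0}^np_mz^m$ has no zero in $|z|<r_2$, then $\sum_{m=0}^nm!\,\beta_mp_mz^m$ has no zero in $|z|<r_1r_2/(4n)$.*

**Proof.** With $L_n$ the Laguerre polynomial,

$$
\ell(z):=\sum_{m=0}^n\binom nm^2m!\,z^m=n!\,z^nL_n(-1/z).
$$

The zeros of $L_n$ are the eigenvalues of the symmetric tridiagonal matrix with diagonal $1,3,\dots,2n-1$ and off-diagonal $1,\dots,n-1$. Its row sums are below $4n$, so $\ell$ has no zero in $|z|<1/(4n)$. Compose the two given polynomials, and then compose the result with $\ell$. ∎

**Lemma 4.** *There are a positive symmetric density $g$ of unit variance and a constant $A\ge1$ such that, for all real $x,t$ and all $j\ge0$,*

$$
g(x-t)\le A\max\{1,|t|\}^4g(x),\qquad |g^{(j)}(x)|\le A^jg(x).
$$

**Proof.** Let

$$
u(x)=\frac{\cosh1-\cos x}{1+x^2}=\frac12\int_{-1}^1\sinh(1-|t|)\,e^{itx}\,dt.
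$$

Normalize and dilate $u^2$ to a density $g$ of unit variance. It lies between two positive multiples of $(1+x^2)^{-2}$, which gives the first bound with some constant $A_1$.

The Fourier transform of $g$ has compact support. Choose a Schwartz function $\chi$ whose Fourier transform equals one on that support. Then $g^{(j+1)}=\chi'*g^{(j)}$. The first bound gives $|\chi'|*g\le A_2g$, where $A_2=A_1\int|\chi'(t)|\max\{1,|t|\}^4dt$. Induction on $j$ completes the proof with $A=\max\{1,A_1,A_2\}$. ∎

**Proof of Theorem 2.** Put $n=4K$ and rescale so that $\tau=1$. We must solve (2) with $h\ge0$ whenever $\lambda:=\Lambda_n$ is below a universal constant. Assume from the start that $\lambda<1/(96A)$.

*Step 1: the function space.* Let $G(y)=\prod_kg(y_k)$ and $\mathbf 1=(1,\dots,1)$. Define

$$
S_tF(y)=F(y-t\mathbf 1),\qquad DF=\tfrac{d}{dt}S_tF\big|_{t=0}.
$$

Let $\mathcal B$ be the Banach space of real functions $F$ on $\mathbb R^K$ for which all $D^jF$ exist, are continuous, and satisfy

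$$
\|F\|:=\sup_{j\ge0}\ \sup_y\frac{|D^jF(y)|}{(AK)^jG(y)}<\infty .
$$

Lemma 4 and Leibniz's rule give $\|G\|=1$. In operator norm,

$$
\|D\|\le AK,\qquad\|S_t\|\le A^K\max\{1,|t|\}^n.
$$

Taylor's theorem gives $S_t=e^{tD}$. Moreover,

$$
\Big\|S_t-\sum_{m\le n}\frac{t^mD^m}{m!}\Big\|\le2e^{AK}|t|^n.
$$

For $|t|\le1$ this follows from the tail of the exponential series. For $|t|>1$ it follows by bounding $S_t$ and the sum separately.

So $T:=\int S_t\,\mu(dt)$ is a bounded operator, and Lemma 2(2) gives

$$
\|T-M_n(D)\|\le2e^{AK}(4\lambda)^n. \tag{5}
$$

Equation (2) reads $Th=G$.

*Step 2: an exact solution.* With $r=n/(2\lambda)$, we have $AK/r=A\lambda/2<1$. The polynomial $M_nB_n-1$ has only terms of degree greater than $n$. Lemma 2(1) therefore gives

$$
\|B_n(D)\|\le e^{n/2},\qquad\|M_n(D)B_n(D)-I\|\le e^n(A\lambda/2)^n.
$$

Together with (5), this shows that $\mathcal E:=I-TB_n(D)$ has norm at most $(C_1\lambda)^n$, with $C_1$ universal. If $C_1\lambda\le1/2$, then

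$$
h:=B_n(D)\sum_{j\ge0}\mathcal E^jG
$$

belongs to $\mathcal B$ and satisfies $Th=G$. For $\lambda$ below a universal constant, we also have pointwise

$$
|h-B_n(D)G|\le2e^{n/2}(C_1\lambda)^nG\le4^{-K}G. \tag{6}
$$

*Step 3: positivity.* Fix $y$. By Lemma 4, $g$ extends to an entire function, and

$$
|g(y_k-z)/g(y_k)-1|\le e^{A|z|}-1\le\tfrac12\qquad\text{for }|z|\le\rho:=1/(3A).
$$

Hence $f(z):=G(y-z\mathbf 1)/G(y)$ has modulus at least $2^{-K}$ on this disc. Its Taylor coefficients $p_m=D^mG(y)/(m!\,G(y))$ are real and satisfy $|p_m|\le(AK)^m/m!$.

Let $p$ be the Taylor polynomial of $f$ of order $n$. On the same disc,

$$
|f-p|\le\sum_{m>4K}\frac{(K/3)^m}{m!}\le(e/81)^K,\qquad\text{so}\qquad|p|>4^{-K}.
$$

Thus $p-4^{-K}$ has no zero in $|z|<\rho$. By Lemma 2(3), $B_n(z)=\sum\beta_mz^m$ has no zero in $|z|<n/(8\lambda)$. Since $\beta_0=1$, Lemma 3 shows that

$$
Q(z):=\sum_{m=0}^nm!\,\beta_mp_mz^m-4^{-K}
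$$

has no zero in $|z|<1/(96A\lambda)$. This disc contains $[0,1]$. The polynomial $Q$ is real and $Q(0)=1-4^{-K}>0$, so $Q(1)>0$. In other words,

$$
B_n(D)G(y)>4^{-K}G(y).
$$

By (6), $h(y)>0$.

*Step 4: conclusion.* Tonelli's theorem and $Th=G$ give $\int h=\int G=1$. Draw $W$ with density $h$, independently of $\varepsilon$. Then $\varepsilon\mathbf 1+W$ has density $G$. ∎

### A.3 Proof for Theorem 3

We use the following result, in which $\Phi$ is the standard normal distribution function.

**Quantitative Marcinkiewicz theorem (Dinh et al., 2021, Theorem 1.1).** *There is a universal $A_0$ such that the following holds. Let $Z$ have unit variance and $\mathbb Ee^{r|Z|}<\infty$. If $\mathbb Ee^{zZ}$ has no zero in $|z|\le r$, then*

$$
\sup_x|\mathbb P(Z-\mathbb EZ\le x)-\Phi(x)|\le\frac{A_0}{r}\Big(1+\log^+\log\max_{|z|=r}|\mathbb Ee^{zZ}|\Big).
$$

**Proof of Theorem 3.** Assume $s=1$, let $n$ be even, and put $\lambda=\Lambda_n$. We claim that

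$$
\Delta(\mu)\le C_2\,\frac{\lambda\log n}{n} \tag{7}
$$

for a universal $C_2$. The term $m=2$ gives $\lambda\ge\sqrt{n/2}\ge1$. Since $\Delta\le1$, we may assume $n\ge10$ and $\lambda\le n$.

Put $H=64\lambda$, $r=n/H$ and $\tilde\varepsilon=\varepsilon\,\mathbf 1\{|\varepsilon|\le H\}$. By Lemma 2(2), $\mathbb E(|\varepsilon|/H)^n\le16^{-n}$. Treating $|\varepsilon|\le H$ and $|\varepsilon|>H$ separately gives, for $|z|\le r$,

$$
\Big|e^{z\tilde\varepsilon}-\sum_{m\le n}\frac{(z\varepsilon)^m}{m!}\Big|\le\Big(\frac{|\varepsilon|}H\Big)^ne^{rH}.
$$

Hence $|\mathbb Ee^{z\tilde\varepsilon}-M_n(z)|\le(e/16)^n$. By Lemma 2(3), $\mathbb Ee^{z\tilde\varepsilon}$ has no zero in $|z|\le r$. Its modulus there is at most $e^{rH}=e^n$.

The truncation changes little:

$$
\mathbb P(\tilde\varepsilon\ne\varepsilon)\le16^{-n},\qquad\operatorname{Var}\tilde\varepsilon\ge1-2H^216^{-n}\ge\tfrac14 .
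$$

Applying the quoted theorem to $\tilde\varepsilon$ divided by its standard deviation yields

$$
\Delta(\mu)\le16^{-n}+128A_0\,\frac{\lambda(1+\log n)}{n}.
$$

This proves (7). Now take the even $n\in\{K-1,K\}$ and use $\sigma_K\ge\sigma_n\ge\Lambda_n/28$.

For centered Poisson(1) noise, $\kappa_m=1$ for all $m\ge2$. Since $(m!)^{-1/m}\le e/m$ and $xe^{-x}\le1/e$,

$$
\Lambda_n\le\max_m\frac{en}{m}e^{-(\log n)/m}\le\frac n{\log n}.
$$

Theorem 2 gives the matching upper bound. ∎

### A.4 Proof for Theorem 4

If some moment is infinite, then $R=0$, and $\sigma_K=\infty$ for large $K$ by Theorem 1. So assume all moments are finite, and put $a_m=(|\kappa_m|/m!)^{1/m}$.

If the cumulant series converges on a disc, then so does its exponential, the moment series. The even terms show that $\mathbb E\cosh(t\varepsilon)<\infty$ for real $t$ in the disc. The moment generating function therefore exists there and, being an exponential, has no zero. Conversely, a zero-free moment generating function on a disc has a holomorphic logarithm. So $R$ is the radius of convergence of the cumulant series, and $\limsup_m a_m=1/R$.

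We have $\Lambda_n/n=\max_{2\le m\le n}n^{-1/m}a_m$. Taking $m=n$ gives $\limsup_n\Lambda_n/n\ge1/R$. For the reverse inequality, note that $n^{-1/m}\le1$, and that $n^{-1/m}a_m\to0$ for each fixed $m$. Hence $\limsup_n\Lambda_n/n=1/R$, and the theorem follows from (3). ∎

## Appendix B. Derivation of the Examples

**Gaussian noise.** Let $Z_1,\dots,Z_K$ be i.i.d. $\mathcal N(0,Ks^2)$ with average $\bar Z$, and put $W_k=Z_k-\bar Z$. The errors $\varepsilon+W_k$ are jointly Gaussian and uncorrelated, with variance $Ks^2$. This standard construction attains the first bound in Theorem 1.

**Uniform, Laplace and exponential noise.** For even $m$, the ratio $|\kappa_m|/m!$ equals:

- $2\zeta(m)/(m(2\pi)^m)$ for the uniform law on $[-\frac12,\frac12]$;
- $2/m$ for the standard Laplace law;
- $1/m$ for the centered standard exponential law.

For odd $m\ge3$ the ratios are $0$, $0$ and $1/m$. In each case $a_m$ is bounded above, and is bounded away from zero along even $m$.

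For a mean of $N$ independent draws, $\kappa_m$ is multiplied by $N^{1-m}$. Therefore

$$
\Lambda_n=\max_{2\le m\le n}(n/N)^{1-1/m}a_m\asymp\sqrt{n/N}+n/N.
$$

For the lower estimate, take $m=2$ when $n\le N$, and the largest even $m\le n$ otherwise. Equation (3) gives the fourth row of the table, and $N=1$ gives the third.

**Stretched exponential tails.** Here $\|\varepsilon\|_{L^m}\asymp m^{1/\alpha}$, with constants depending on $\alpha$. Lemma 2(2) gives $\Lambda_n\gtrsim n^{1/\alpha}$ for even $n$.

Conversely, $|\mathbb E\varepsilon^m|/m!\le(C_\alpha n^{1/\alpha-1})^m$ for $m\le n$. So $|M_n-1|\le1/2$ on a disc of radius $r\asymp n^{1-1/\alpha}$. Cauchy's estimate for $\log M_n$ gives $|\kappa_m|/m!\le r^{-m}$, and hence $\Lambda_n\le n/r\lesssim n^{1/\alpha}$. Equation (3) and the monotonicity of $\sigma_K$ give the last row.
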